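# Real dilations help: local test of quantum channels over the reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yu and Zhang proved that a parallel tester gains nothing by querying a Stinespring dilation of an unknown channel instead of the channel itself. We ask whether this remains true when the channel and its dilation are both real. Let the channel have input dimension $d_1$ and output dimension $d_2$, and let the dilation have ancilla dimension $r\ge2$. The answer is no, already for states ($d_1=1$, $d_2=d$):

- For $r=2$, a decision problem takes $O(1)$ copies of any real purification, but $\Theta(d^{1/4})$ copies of the state.
- For $r=d$, an estimation task takes $O(d)$ copies of any real purification, but $\Omega(d^2/\log d)$ copies of the state.

We then bound the number of channel queries that replace $n$ parallel queries to a real dilation, at small constant error. The worst case depends on the distance to the boundary $d_1=rd_2$:

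- For fixed $r$, $O(n\sqrt{d_2}+n^2)$ queries suffice, and $O(n\sqrt{d_2})$ suffice for states. If $d_1\le(r-1)d_2$ and $n,d_2$ are large enough, $\Omega(n\sqrt{d_2})$ queries are necessary.
- If $d_1\ge(r-1+\gamma)d_2$ for a fixed $\gamma>0$, then $\mathrm{poly}(n)$ queries suffice, independently of $d_1$, $d_2$ and $r$.

## 1 Introduction

Every quantum channel is an isometry followed by the loss of an ancilla system. An experimenter who could keep the ancilla would hold a *dilation* of the channel. One would like to know how many queries this saves in learning about the channel.

For states, where a dilation is a purification, it saves none. This is the local test of Chen, Wang and Zhang [CWZ24], which has a precursor in [SW22]. Its algorithmic form is the random purification channel [TWZ25], which has been applied to optimal tomography [PSTW25] and extended to arbitrary unitary symmetries [WW25]. Chen, Yu and Zhang [CYZ25] proved the local test for parallel testers of channels (see also [GMZ+25, YNU+25]). They also singled out the *boundary regime* $d_1=rd_2$, where the dilation is unitary and tomography has Heisenberg scaling (see also [CGO+26]).

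The known limits of this principle come from giving the tester more ways to query. Dilations help sequential testers [dTQB26], even exponentially [Gol26], and access to the inverse of a dilation unitary gives another exponential advantage [AYI+26].

This paper keeps the tester parallel and changes the field of scalars. Many channels are real in the computational basis, for example those built from Hadamard and Toffoli gates. The circuit that implements such a channel supplies a real dilation. The proof in [CYZ25] averages over all unitaries on the ancilla, whereas real dilations differ only by orthogonal matrices. This suggests the following question.

> *Does a real dilation of a real channel help a parallel tester, and if so, by how much?*

### 1.1 Our results

The first result is an advantage that is exponential in the number of qubits. It uses only copies of a state.

**Theorem 1.1** (Real dilations help, Theorem 3.1 restated). *Let $m,r\ge2$ and $d=m^2$. There is a decision problem on real rank-two states of dimension $d$ whose copy complexity is*

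- *$\Theta(d^{1/4})$, given the state or an arbitrary complex purification;*
- *$\Theta(\min\{\sqrt r,d^{1/4}\})$, given an arbitrary real purification with ancilla dimension $r$.*

The problem is to distinguish a classically correlated state from the state of Caves, Fuchs and Rungta [CFR01], which is separable over $\mathbb C$ but entangled over $\mathbb R$. The theorem also shows that the size of the ancilla matters over $\mathbb R$. Over $\mathbb C$ it does not, by [CYZ25].

An advantage remains when the ancilla is as large as the system.

**Theorem 1.2** (Full-size ancilla, case $r=d$ of Theorem 3.2). *For even $d$, there is an estimation task on real states of dimension $d$ that takes $O(d)$ copies of any real purification with ancilla dimension $d$, but $\Omega(d^2/\log d)$ copies of the state.*

For states with $r\ge d$, the advantage is always at most polynomial (Corollary 4.2).

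Next we bound the largest possible advantage. Consider all estimation tasks on real channels that a parallel tester solves with probability $0.8$, using $n$ queries to an arbitrary real dilation with ancilla dimension $r$. Let $N^\star(n)$ be the least number of parallel channel queries that solves each of them with probability $2/3$. The complex analogue of $N^\star(n)$ is at most $n$.

**Theorem 1.3** (Away from the boundary, from Theorems 3.3 and 4.1). *Fix $r\ge2$. If $d_1\le(r-1)d_2$, $n\ge132r$ and $d_2$ is large enough, then*
$$\Omega(n\sqrt{d_2})\le N^\star(n)\le O(n\sqrt{d_2}+n^2).$$
*The term $n^2$ can be dropped when $d_1=1$. Hence $N^\star(n)=\Theta(n\sqrt{d_2})$ if in addition $d_1=1$ or $n\le\sqrt{d_2}$.*

The dependence on dimension disappears once $d_1/d_2$ exceeds $r-1$ by a constant. This range includes the boundary regime.

**Theorem 1.4** (Near the boundary, from Corollary 4.2). *If $r\ge2$ and $(r-1+\gamma)d_2\le d_1\le rd_2$ with $\gamma>0$, then $N^\star(n)\le\mathrm{poly}(n/\gamma)$, for a polynomial independent of $d_1,d_2,r$. For fixed $r$, $N^\star(n)=O(n^2/\gamma^2)$.*

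The separations rest on one observation: projecting the ancillas of two real purifications of $\rho$ onto the maximally entangled state leaves the vectorization of $\rho$. The upper bounds start from a complex dilation, which [CYZ25] provides at no cost. They use extra queries to recover enough of the real structure of its ancilla, without learning the channel.

### 1.2 Discussion

Access to complex conjugates is known to help in other learning problems [KWM24, TWZ25]. Here the conjugate of the unknown state is the state itself, so the resource is different. The proof of Theorem 1.1 also shows that a purification together with its conjugate can be exponentially more useful than a state together with its conjugate.

Several ingredients have earlier sources. Real and complex random ensembles were compared in [BM24, Sch24, REF26], and Lemma 2.4 is a statement of the same kind. The task in Theorem 3.3 is a variant of hidden matching [BJK04]. Lemma 4.3 is a Gaussian form of Hayashi's measurement [Hay98]. All our bounds concern queries, and we make no claim about gate complexity.

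#### 1.2.1 Open questions

For decision problems with constant $n$ and $r$, the largest exponent of $d_2$ in the advantage lies between $1/4$ and $1/2$. We do not know its value. We also leave open the optimal dependence on $r$, the necessity of the $n^2$ terms, and the window $0<d_1-(r-1)d_2\ll d_2$.

## 2 Preliminaries

### 2.1 Notation

Transposes and real and imaginary parts refer to the computational basis. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. The trace distance is $\mathrm D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $\sqsubseteq$ is the Löwner order.

We write $|X\rangle\!\rangle=\sum_{ij}X_{ij}|i\rangle|j\rangle$, so that $(A\otimes B)|X\rangle\!\rangle=|AXB^{\mathrm T}\rangle\!\rangle$. Let $|\Phi_m\rangle=|I_m\rangle\!\rangle/\sqrt m$, and let $\Phi$ be the projector onto this vector. The unitary and orthogonal groups are $\mathbb U_m$ and $\mathbb O_m$.

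### 2.2 Real channels

A *dilation* of a channel $\mathcal E$ with ancilla dimension $r$ is an isometry $V:\mathbb C^{d_1}\to\mathbb C^r\otimes\mathbb C^{d_2}$ with $\mathcal E(\rho)=\operatorname{tr}_{\mathbb C^r}(V\rho V^\dagger)$. Its complementary channel is $\mathcal E^c(\rho)=\operatorname{tr}_{\mathbb C^{d_2}}(V\rho V^\dagger)$.

A channel is *real* if its Choi operator is real. By the spectral theorem, a real channel of Kraus rank at most $r$ has a real dilation $V$. Its dilations are then $(U\otimes I)V$ for $U\in\mathbb U_r$, and its real dilations are $(O\otimes I)V$ for $O\in\mathbb O_r$. A *random* dilation, or random real dilation, uses a Haar random $U$, or $O$, that is the same in all queries.

If $|\psi\rangle=\sum_i|i\rangle|v_i\rangle$ is a real purification of $\rho$, then $\rho=\sum_iv_iv_i^{\mathrm T}$, and therefore
$$\langle\Phi_r|_{\rm anc}\,|\psi\rangle^{\otimes2}=|\rho\rangle\!\rangle/\sqrt r.\tag{1}$$
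For a complex purification, the same holds with $|\psi\rangle|\psi^*\rangle$ in place of $|\psi\rangle^{\otimes2}$.

### 2.3 Testers

A *parallel tester* prepares a state, applies all its queries to disjoint subsystems, and measures. An *estimation task* specifies a set of correct outputs for each channel in a promised family. Replacing the operators of a parallel tester by their real parts preserves its statistics on real channels. So it makes no difference whether these testers are real or complex.

**Theorem 2.1** ([CYZ25, Theorem 3.1]). *For every $n$-query parallel tester of isometries $\mathbb C^{d_1}\to\mathbb C^r\otimes\mathbb C^{d_2}$, there is an $n$-query parallel tester of channels with the following property. On every $\mathcal E$ of Kraus rank at most $r$, its output distribution equals that of the first tester on a random dilation of $\mathcal E$.*

**Definition 2.2.** A channel tester *$\delta$-simulates* an isometry tester $T$ if, for every real $\mathcal E$ of Kraus rank at most $r$, its output on $\mathcal E$ is within total variation distance $\delta$ of the output of $T$ on a random real dilation of $\mathcal E$.

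### 2.4 Maximally entangled pairs and twirls

The next two lemmas are proved in Appendix A. The first is a birthday speedup for postselection on $\Phi$.

**Lemma 2.3.** *Let $\tau$ be an unknown state on $\mathbb C^m\otimes\mathcal H$. Suppose that $q=\operatorname{tr}(\Phi\tau^{\otimes2})\ge m^{-2}$ is known, where $\Phi$ acts on the two copies of $\mathbb C^m$. A procedure using $O(q^{-1/2})$ copies of $\tau$ outputs exactly $\Phi\tau^{\otimes2}\Phi/q$ with probability at least $0.9$, and otherwise reports failure.*

The second says that such pairs are the only way to tell the two groups apart. Consider a space $\bigoplus_{k=0}^N(\mathbb C^m)^{\otimes k}\otimes\mathcal H_k$, on which $U\in\mathbb U_m$ acts as $\bigoplus_kU^{\otimes k}\otimes I$. Let $\mathcal T_{\mathbb U}$ and $\mathcal T_{\mathbb O}$ be the Haar twirls over $\mathbb U_m$ and $\mathbb O_m$. For a pair $e\subseteq[k]$, let $\Phi_e$ be $\Phi$ acting on that pair of factors. Put $B_k=\sum_e\Phi_e$ and $B=\bigoplus_kB_k\otimes I$.

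**Lemma 2.4.** *If $m\ge4N$, every state $\omega$ on this space satisfies*
$$\mathrm D(\mathcal T_{\mathbb O}\omega,\mathcal T_{\mathbb U}\omega)\le2\sqrt{2\operatorname{tr}(B\omega)}+2N^2/m^2.$$
*For all $m,N$ and every state $\tau$ on $\mathbb C^m\otimes\mathcal H$, this distance is at most $3N/\sqrt m$ when $\omega=\tau^{\otimes N}$.*

## 3 The advantage of real dilations

Unless stated otherwise, testers must succeed with probability at least $2/3$.

### 3.1 Detecting real entanglement

For the Pauli matrices $P\in\{Z,Y\}$, let $\rho_P=\frac14(I+P\otimes P)$. Both states are real and have rank two. We embed them in $\mathbb C^m\otimes\mathbb C^m$ using the first two basis vectors of each factor.

**Theorem 3.1.** *Let $m,r\ge2$ and $\rho=(O_1\otimes O_2)\rho_P(O_1\otimes O_2)^{\mathrm T}$, with unknown $O_1,O_2\in\mathbb O_m$. Determining $P$ takes $\Theta(\sqrt m)$ copies of $\rho$ or of an arbitrary complex purification. It takes $\Theta(\sqrt{\min\{r,m\}})$ copies of an arbitrary real purification with ancilla dimension $r$.*

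*Proof.* **Upper bound with real purifications.** Apply Lemma 2.3 to the ancilla, with $q=\operatorname{tr}(\rho^2)/r=1/(2r)$. By (1), $O(\sqrt r)$ copies yield the normalized vector $|\rho\rangle\!\rangle$.

Swapping the two copies of the first factor maps $|\rho\rangle\!\rangle$ to $|\rho^{\mathrm T_1}\rangle\!\rangle$, where $\mathrm T_1$ is the partial transpose. If $P=Z$, then $\rho^{\mathrm T_1}=\rho$. If $P=Y$, then $\operatorname{tr}(\rho\rho^{\mathrm T_1})=0$, since $Y^{\mathrm T}=-Y$. So a measurement of the swap gives $-1$ with probability $0$ or $1/2$, respectively. A constant number of repetitions determines $P$.

**Upper bound with copies of $\rho$.** We have $\rho_P=\frac12\sum_{s=\pm}|v_s\rangle\langle v_s|^{\otimes2}$, where $v_\pm$ are the eigenvectors of $P$. Apply Lemma 2.3 to the second factor, with $q=1/(2m)$. The labels $s,t$ of the selected copies receive weight proportional to $|v_s^{\mathrm T}v_t|^2$. This forces $s=t$ if $P=Z$, and $s\ne t$ if $P=Y$. The swap on the first factors again gives $-1$ with probability $0$ or $1/2$. Thus $O(\sqrt m)$ copies suffice in all three models.

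**Lower bounds.** Take $O_1,O_2$ Haar random, and give the tester $N$ copies of $\rho$. By Lemma 2.4, replacing both orthogonal twirls by unitary twirls moves the average state by at most $6N/\sqrt m$. The unitarily twirled states for $Z$ and $Y$ coincide, because $\rho_Z$ and $\rho_Y$ are related by local unitaries. So the two original average states are within $12N/\sqrt m$, and $N=\Omega(\sqrt m)$. Theorem 2.1 extends this bound to complex purifications.

For real purifications, twirl the ancilla over $\mathbb O_r$ as well. Purifications of $\rho_Z$ and $\rho_Y$ are related by a product of three unitaries. The same argument bounds the distance by $18N/\sqrt{\min\{r,m\}}$. ∎

### 3.2 Reading an entry of a full-rank state

Let $d=2m$. For $S\in\{\pm1\}^{m\times m}$ with $\|S\|\le4\sqrt m$, define
$$\rho_S=\frac1d\begin{pmatrix}I&S/(8\sqrt m)\\S^{\mathrm T}/(8\sqrt m)&I\end{pmatrix}.$$
Its eigenvalues lie in $[\frac1{2d},\frac3{2d}]$, and $\operatorname{tr}\rho_S^2=\frac{65}{64d}$.

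**Theorem 3.2.** *Consider the task of outputting $(x,y,S_{xy})$ for a position $(x,y)$ of the tester's choice. It takes $O(\sqrt{rd})$ copies of any real purification of $\rho_S$ with ancilla dimension $r\ge d$, but $\Omega(d^2/\log d)$ copies of $\rho_S$.*

*Proof.* **Upper bound.** By Lemma 2.3 and (1), $O(\sqrt{rd})$ copies yield
$$\sqrt{\tfrac{64}{65}}\Big(|\Phi_d\rangle+\frac1{8m}\sum_{x,y}S_{xy}|e_{xy}\rangle\Big),\qquad|e_{xy}\rangle=\frac{|x\rangle|m+y\rangle+|m+y\rangle|x\rangle}{\sqrt2}.$$
For $s=\pm1$, let $|w_{xys}\rangle=\frac1{\sqrt2}\big(\frac1{8m}|\Phi_d\rangle+s|e_{xy}\rangle\big)$. The operators $|w_{xys}\rangle\langle w_{xys}|$ sum to at most $I$, so they extend to a measurement. Outcomes with $s\neq S_{xy}$ never occur, and the correct outcomes have total probability $2/65$. Repeat a constant number of times.

**Lower bound.** Let $\rho,\rho'$ be two promised states whose sign matrices differ in one entry. Diagonalize $L=\rho'^{-1/2}\rho\rho'^{-1/2}=\sum_i\ell_i|u_i\rangle\langle u_i|$. The matrix $L-I$ has rank two and norm at most $1/(2\sqrt m)$. Put
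$$p_i=\langle u_i|\rho'|u_i\rangle\le\frac3{4m},\qquad\tau_i=\frac{\sqrt{\rho'}|u_i\rangle\langle u_i|\sqrt{\rho'}}{p_i}.$$
Then $\rho'=\sum_ip_i\tau_i$ and $\rho=\sum_ip_i\ell_i\tau_i$. This is the reverse test of [Mat13].

Let $1<t\le\sqrt m$. We have $\ell_i^t\le1+t(\ell_i-1)+t^2(\ell_i-1)^2$ and $\sum_ip_i\ell_i=1$, so $\sum_ip_i\ell_i^t\le e^{t^2/m^2}$. For every $0\sqsubseteq F\sqsubseteq I$, Hölder's inequality gives
$$\operatorname{tr}(F\rho^{\otimes N})\le e^{Nt/m^2}\big(\operatorname{tr}(F\rho'^{\otimes N})\big)^{1-1/t}.\tag{2}$$

Let $F_{xys}$ be the measurement operators of a successful tester. Choose $S$ uniformly from all sign matrices, and let $\mathcal G$ be the event $\|S\|\le3\sqrt m$. Since $\|S\|/\sqrt m\to2$ in probability [YBK88], $\Pr[\mathcal G]\to1$. Write $S^{xy}$ for $S$ with entry $(x,y)$ flipped. For $m\geq4$, it satisfies the promise whenever $\mathcal G$ holds. By (2) and concavity,
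$$\tfrac23\Pr[\mathcal G]\le e^{Nt/m^2}m^{2/t}\Big(\sum_{x,y}\mathbf E\big[1_{\mathcal G}\operatorname{tr}(F_{x,y,S_{xy}}\,\rho_{S^{xy}}^{\otimes N})\big]\Big)^{1-1/t}.$$
Change variables from $S$ to $S^{xy}$ in each term. The sum is then at most the average probability of a wrong answer on promised inputs, which is at most $1/3$. Taking $t=20\ln m$ gives $2-o(1)\le e^{0.1}e^{Nt/m^2}$. Hence $N=\Omega(m^2/\log m)$. ∎

### 3.3 Guessing the signs on a matching

**Theorem 3.3.** *Let $r\ge2$, $d_1\le(r-1)d_2$ and $n\ge132r$, and let $d_2$ exceed an absolute constant. There is an estimation task on real channels of Kraus rank at most $r$ such that:*

1. *a parallel tester solves it with probability at least $0.8$, using $n$ queries to any real dilation with ancilla dimension $r$;*
2. *every parallel or sequential tester needs $\Omega(n\sqrt{d_2}/r)$ queries to the channel.*

*Proof.* Put $m=\lfloor(d_2-1)/2\rfloor$, $\ell=\lfloor n/(66r)\rfloor\ge2$ and $p=1/(\ell+1)$. Label $2m+1$ output basis vectors by $|*\rangle$, $|0,x\rangle$ and $|1,x\rangle$, where $x\in\mathbb Z_m$. For $a=(b,c)\in\{\pm1\}^m\times\{\pm1\}^m$, let
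$$|b\rangle=\frac1{\sqrt m}\sum_xb_x|0,x\rangle,\qquad|c\rangle=\frac1{\sqrt m}\sum_xc_x|1,x\rangle,\qquad|a\rangle=\frac{|b\rangle+|c\rangle}{\sqrt2}.$$
Since $d_1\le(r-1)d_2$, we can fix a real isometry $J$ into $\operatorname{span}\{|1\rangle,\dots,|r-1\rangle\}\otimes\mathbb C^{d_2}$ with $J|0\rangle=|1\rangle|*\rangle$. Define
$$V_a|0\rangle=\sqrt{1-p}\,|1\rangle|*\rangle+\sqrt p\,|r\rangle|a\rangle,\qquad V_a|j\rangle=J|j\rangle\quad(j\ne0).$$
The corresponding channel is
$$\mathcal E_a(\rho)=\mathcal F(\rho)+p\langle0|\rho|0\rangle\,|a\rangle\langle a|,\tag{3}$$
where $\mathcal F$ is completely positive and independent of $a$. The task is to output $u\in\mathbb Z_m$ and $s\in\{\pm1\}^m$ such that
$$\xi:=\frac1{\sqrt m}\sum_xs_xb_xc_{x+u}>\frac1{10}.$$
This condition is unchanged by $a\mapsto-a$, so it depends only on $\mathcal E_a$.

**Item 1.** On input $|0\rangle$, any real dilation outputs $\sqrt{1-p}\,|e\rangle|*\rangle+\sqrt p\,|e'\rangle|a\rangle$ for real unit vectors $e,e'$. Take a block of $\ell$ such outputs. Let $P_*,P_0,P_1$ project onto the three kinds of labeled basis vectors. For $i<j$, define
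$$L_{ij}=\Phi_{{\rm anc}_i,{\rm anc}_j}\otimes\Big(\frac1{2\ell}P_*\otimes P_*+P_0\otimes P_1\Big)_{ij}\otimes P_*^{\otimes(\ell-2)}.$$
Then $\sum_{i<j}L_{ij}^\dagger L_{ij}\sqsubseteq I$, so these operators are part of a measurement.

We have $\langle\Phi_r|ee\rangle=\langle\Phi_r|e'e'\rangle=r^{-1/2}$ and $(1-p)/(2\ell)=p/2$. Hence outcome $(i,j)$ leaves outputs $i,j$ in the state $(|**\rangle+|b\rangle|c\rangle)/\sqrt2$. These outcomes have total probability
$$\binom\ell2\frac{p^2(1-p)^{\ell-2}}{2r}=\frac{\ell-1}{4r\ell}(1-p)^\ell\ge\frac1{22r}.$$
So at least one of $66r$ blocks succeeds, with probability at least $1-e^{-3}>0.95$.

Measure the resulting state using the vectors
$$(m2^m)^{-1/2}\Big(|**\rangle+\sqrt m\sum_xs_x|0,x\rangle|1,x+u\rangle\Big),$$
which resolve the identity on the subspace they span. Outcome $(u,s)$ has probability $(1+\xi)^2/(2m2^m)$. For uniform $(u,s)$, the variable $\xi$ is a normalized sum of $m$ independent signs, whatever $a$ is. By the central limit theorem, the success probability tends to
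$$\tfrac12\mathbf E\big[(1+g)^21_{g>0.1}\big]>0.87,$$
where $g$ is standard normal. Since $0.95\cdot0.87>0.8$, item 1 follows.

**Item 2.** Let $a$ be uniform and $k=\lfloor\sqrt m/10\rfloor$. We first show that $k$ copies of $|a\rangle$ give success probability at most $0.55$.

Project $|a\rangle^{\otimes k}$ onto tuples of distinct basis vectors and normalize, obtaining $|h_a\rangle$. The normalization does not depend on $a$. The state moves by trace distance at most $\big(\binom k2/(2m)\big)^{1/2}\le0.05$.

Refine the measurement into rank-one elements, and fix an element $|w\rangle\langle w|$ with answer $(u,s)$. The function $f(a)=\langle w|h_a\rangle$ is a homogeneous multilinear polynomial of degree $k$. Introduce $z_x=s_xb_xc_{x+u}$, so that $(b,z)$ is uniform. A monomial $\prod_{x\in S_0}b_x\prod_{x\in S_1}c_{x+u}$ becomes
$$\pm\prod_{x\in T}b_x\prod_{x\in S_1}z_x,\qquad T=S_0\triangle S_1,\qquad|S_1\setminus T|=\frac{k-|T|}2.$$
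Thus $f=\sum_{|T|\le k}f_T(z)\prod_{x\in T}b_x$, where $f_T$ is homogeneous in the variables $z_x$ with $x\notin T$. In particular, $|f_T|^2$ is unchanged when all these variables are negated.

Success means $\sum_xz_x>\sqrt m/10$, which implies $\sum_{x\notin T}z_x>0$. Averaging first over $b$, we get
$$\mathbf E\big[|f|^21_{\rm success}\big]=\sum_T\mathbf E\big[|f_T|^21_{\rm success}\big]\le\frac12\sum_T\mathbf E|f_T|^2=\frac12\mathbf E|f|^2.$$
Summing over the measurement elements proves the claim.

By (3), a query to $\mathcal E_a$ can be implemented by a known instrument that requests a copy of $|a\rangle$ with conditional probability at most $p$. By Markov's inequality, an $N$-query tester requests more than $k$ copies with probability at most $10Np/\sqrt m$. Therefore $2/3\le0.55+10Np/\sqrt m$, and $N=\Omega(\sqrt m/p)=\Omega(n\sqrt{d_2}/r)$. ∎

## 4 Local test of real channels

We now prove the real counterpart of Theorem 2.1.

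**Theorem 4.1.** *Let $r\ge2$, $d_1\le rd_2$ and $\delta\in(0,1)$. Every $n$-query parallel tester of isometries $\mathbb C^{d_1}\to\mathbb C^r\otimes\mathbb C^{d_2}$ is $\delta$-simulated by a parallel tester making $N$ channel queries, where:*

1. *$N=O\big(n(r^2+r^{3/2}\sqrt{d_2})/\delta^2\big)$ if $d_1=1$;*
2. *$N=O\big(r^{5/2}n\sqrt{d_2}/\delta^{5/2}+r^2n^2/\delta^4\big)$ for every $d_1$;*
3. *$N=O\big(r^5n^2/(\gamma^2\delta^4)\big)$ if $d_1\ge(r-1+\gamma)d_2$ with $\gamma>0$;*
4. *$N=O(n^6/\delta^2)$ if $d_1\ge(r-1)d_2$ and $r\ge54n^6/\delta^4$.*

**Corollary 4.2.** *In the same setting, the following bounds hold with polynomials independent of $d_1,d_2,r$.*

1. *If $d_1\ge(r-1+\gamma)d_2$, then $\mathrm{poly}(n/(\gamma\delta))$ queries suffice.*
2. *If $d_1=1$, then $\mathrm{poly}(n/\delta)\sqrt{d_2}$ copies suffice. If also $r\ge d_2$, then $\mathrm{poly}(n/\delta)$ copies suffice.*

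*Proof.* For the first claim, use item 4 of Theorem 4.1 when it applies, and item 3 otherwise. For the second, suppose $r\ge9n^2/\delta^2$. Then Lemma 2.4 and Theorem 2.1 give a $\delta$-simulation with $n$ copies. For smaller $r$, use item 1. ∎

Taking $\delta=0.1$ gives Theorem 1.4 and, together with Theorem 3.3, Theorem 1.3.

### 4.1 Construction of the local testers

Fix a real dilation $V$ and a tester $T$, whose input we may take to be pure. Let $|\Psi\rangle$ be the state of $T$ after its $n$ queries to $V$, and write $\Psi=|\Psi\rangle\langle\Psi|$. On a random real dilation, $T$ measures $\mathcal T_{\mathbb O}(\Psi)$, where the twirl acts on the $n$ ancillas.

By Theorem 2.1, it suffices to approximate this state to trace distance $\delta$ using parallel queries to $(U\otimes I)V$, for an arbitrary unknown $U\in\mathbb U_r$. For items 1–3 we proceed as follows.

- Make the $n$ queries of $T$, obtaining $U^{\otimes n}|\Psi\rangle$.
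- In parallel, make calibration queries, and compute from them a complex symmetric $r\times r$ matrix $\widehat G$.
- By Takagi factorization, find a unitary $\widehat W$ with $\widehat W\widehat G\widehat W^{\mathrm T}\sqsupseteq0$.
- Apply $\widehat W^{\otimes n}$ and then $\mathcal T_{\mathbb O}$ to the ancillas from the first step.

No query input depends on a query output, so this procedure is parallel. Given the calibration outcome, its error is
$$\Delta(W)=\mathrm D\big(\mathcal T_{\mathbb O}(W^{\otimes n}\Psi W^{\dagger\otimes n}),\mathcal T_{\mathbb O}(\Psi)\big),\qquad W=\widehat WU.$$
The total error is at most $\mathbf E\,\Delta(W)$. In the analysis we may absorb a global phase into $U$, since this does not change $\Delta$.

The calibration uses the following measurement.

**Lemma 4.3.** *For $M\ge1$, there is a measurement on $M$ copies of an unknown unit vector $X$ whose outcome is distributed as*
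$$Y=e^{i\alpha}(\sqrt\Gamma X+Z).$$
*Here $\alpha$ is uniform, $\Gamma$ has the Gamma distribution of shape $M+1$, $Z$ is a standard complex Gaussian vector in $X^\perp$, and the three are independent. In particular, $\mathbf E\,\Gamma^{-1}=1/M$.*

*Proof.* Let $\nu$ be the standard complex Gaussian measure. The operators $|Y\rangle\langle Y|^{\otimes M}d\nu(Y)/M!$ integrate to the projector onto the symmetric subspace. The outcome density with respect to $\nu$ is $|\langle X|Y\rangle|^{2M}/M!$. It changes only the law of $\Gamma=|\langle X|Y\rangle|^2$, whose density becomes $\Gamma^Me^{-\Gamma}/M!$. ∎

Next we bound $\Delta$. Let $\sigma$ be the real part of the average of the $n$ input marginals of $T$. This is a known density matrix. Put $\Sigma=\mathcal E^c(\sigma)$, which is the real part of the average ancilla marginal of $\Psi$.

**Lemma 4.4.** *Let $W\in\mathbb U_r$.*

1. *If $|\Psi\rangle=|X\rangle\!\rangle^{\otimes n}$ for a real $r\times d_2$ matrix $X$, then $\Delta(W)^2\le2n\|\operatorname{Im}(WX)\|_2^2$.*
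2. *If $\Sigma\sqsubseteq\kappa\Sigma_0$ with $\kappa>0$, and $W(\Sigma_0+E)W^{\mathrm T}\sqsupseteq0$, then $\Delta(W)^2\le6n\kappa\sqrt r\,\|E\|_2$.*

*Proof.* The matrix $Q=W^{\mathrm T}W$ is symmetric and unitary. Hence $Q=e^{2iH}$ for a real symmetric $H$ with $\|H\|\le\pi/2$. The unitary $O=We^{-iH}$ satisfies $O^{\mathrm T}O=I$, so it is real, and $\mathcal T_{\mathbb O}$ absorbs it. Thus $\Delta(W)$ is at most the trace distance between $(e^{iH})^{\otimes n}|\Psi\rangle$ and $|\Psi\rangle$.

**Item 1.** Put $t=\|\operatorname{Im}(WX)\|_2=\|(\sin H)X\|_2$. Since $\cos H\sqsupseteq\cos^2H$, we have $\operatorname{Re}\operatorname{tr}(X^{\mathrm T}e^{iH}X)\ge1-t^2$. So $\Delta^2\le1-(1-t^2)^{2n}\le2nt^2$.

**Item 2.** For $|\theta_j|\le\pi/2$,
$$\big|e^{i\sum_j\theta_j}-1\big|^2\le2\sum_j|e^{i\theta_j}-1|\le2\sum_j|e^{2i\theta_j}-1|.$$
Apply this to the $n$ commuting copies of $H$. Since $|Q-I|$ is real and positive semidefinite,
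$$\Delta^2\le2n\operatorname{tr}(\Sigma|Q-I|)\le2n\kappa\operatorname{tr}(\Sigma_0|Q-I|)\le2n\kappa\sqrt r\,\|\Sigma_0(Q-I)\|_2.$$
Let $G=\Sigma_0+E$. Then $GQ=W^\dagger(WGW^{\mathrm T})W\sqsupseteq0$, so $GQ=|G^\dagger|$. The Araki–Yamagami inequality [AY81] states that $\big\||A|-|A'|\big\|_2\le\sqrt2\|A-A'\|_2$ for all square matrices $A,A'$. It gives $\|GQ-\Sigma_0\|_2\le\sqrt2\|E\|_2$. Therefore $\Sigma_0(Q-I)=(GQ-\Sigma_0)-EQ$ has Frobenius norm at most $3\|E\|_2$. ∎

*Proof of items 1–3 of Theorem 4.1.*

**Item 1.** Write the real purification as $|X\rangle\!\rangle$ with $X\in\mathbb R^{r\times D}$, where $D=d_2$. Apply Lemma 4.3 to $M$ copies of $|UX\rangle\!\rangle$, and put $\widehat G=YY^{\mathrm T}$. After absorbing the phase into $U$, we have $Y=UY_0$ with $Y_0=\sqrt\Gamma X+Z$, and $WY_0Y_0^{\mathrm T}W^{\mathrm T}\sqsupseteq0$.

Every matrix $A$ satisfies
$$2\|\operatorname{Im}A\|_2^2=\|A\|_2^2-\operatorname{Re}\operatorname{tr}(AA^{\mathrm T}).\tag{4}$$
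Since $\operatorname{tr}(WY_0Y_0^{\mathrm T}W^{\mathrm T})=\|Y_0Y_0^{\mathrm T}\|_1$, this gives
$$\|\operatorname{Im}(WY_0)\|_2^2\le\|\operatorname{Im}Y_0\|_2^2=\|\operatorname{Im}Z\|_2^2.$$
Let $t=\|\operatorname{Im}(WX)\|_2$, and let $P$ be the real projector onto the row space of $X$. Expand the left side, and apply (4) to $Z$ and $WZ$. This yields
$$\Gamma t^2\le2\sqrt\Gamma\,t\,\|ZP\|_2+\|ZZ^{\mathrm T}\|_1,\qquad\text{so}\qquad\Gamma t^2\le4\|ZP\|_2^2+2\|ZZ^{\mathrm T}\|_1.$$

As $P$ has rank at most $r$, we have $\mathbf E\|ZP\|_2^2\le r^2$. Each entry of $ZZ^{\mathrm T}$ is the inner product of $|Z\rangle\!\rangle^{\otimes2}$ with a vector of squared norm $D$. The second-moment operator of $|Z\rangle\!\rangle^{\otimes2}$ is at most $2I$, so
$$\mathbf E\|ZZ^{\mathrm T}\|_2^2\le2r^2D.\tag{5}$$
Hence $\mathbf E\,t^2\le(4r^2+3r^{3/2}\sqrt D)/M$. Item 1 of Lemma 4.4 completes the proof.

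**Item 2.** Let $K=\lceil24r^2/\delta\rceil$. Draw independent real Gaussian vectors $x_1,\dots,x_K$ with mean zero and covariance $\sigma$. In all $M$ calibration queries, use the normalization of $\sum_k|x_k\rangle|k\rangle$ as input, where the second register is a reference. Each query produces $|UX\rangle\!\rangle$ for a real $r\times D$ matrix $X$, now with $D=Kd_2$. Moreover,
$$\Sigma_0:=XX^{\mathrm T}=\frac{\widehat\Sigma}{\operatorname{tr}\widehat\Sigma},\qquad\widehat\Sigma=\frac1K\sum_k\mathcal E^c(x_kx_k^{\mathrm T}).$$

On the support of $\Sigma$, the positive matrices $A_k=\Sigma^{-1/2}\mathcal E^c(x_kx_k^{\mathrm T})\Sigma^{-1/2}$ have mean $I$. Their traces are nonnegative Gaussian quadratic forms, so $\mathbf E\|A_k\|_2^2\le\mathbf E(\operatorname{tr}A_k)^2\le3r^2$. By Chebyshev's inequality, $\frac12\Sigma\sqsubseteq\widehat\Sigma\sqsubseteq\frac32\Sigma$ except with probability $12r^2/K\le\delta/2$. When this holds, $\Sigma\sqsubseteq3\Sigma_0$.

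Define $\widehat G$ as in item 1. Then $W(\Sigma_0+E)W^{\mathrm T}\sqsupseteq0$, where
$$E=\frac{XZ^{\mathrm T}+ZX^{\mathrm T}}{\sqrt\Gamma}+\frac{ZZ^{\mathrm T}}\Gamma.$$
From $\mathbf E\|XZ^{\mathrm T}\|_2^2\le r$ and (5),
$$\mathbf E\|E\|_2\le2\sqrt{r/M}+r\sqrt{2Kd_2}/M.$$
By item 2 of Lemma 4.4, the total error is at most $\delta/2+(18n\sqrt r\,\mathbf E\|E\|_2)^{1/2}$. This is at most $\delta$ for $M$ of the stated order.

**Item 3.** The matrix $\mathcal E^c(I)$ is a partial trace of the projector $VV^{\mathrm T}$. So it is at most $d_2I$ and has trace $d_1$. Its least eigenvalue is therefore at least $d_1-(r-1)d_2\ge\gamma d_2$. With $\Sigma_0=\mathcal E^c(I)/d_1$, we get
$$\Sigma\sqsubseteq I\sqsubseteq(r/\gamma)\Sigma_0.$$

Feed $|\Phi_{d_1}\rangle$ into two queries, and project the two channel outputs onto $|\Phi_{d_2}\rangle$. The ancillas are left with the unnormalized vector $\sqrt{d_1/d_2}\,|U\Sigma_0U^{\mathrm T}\rangle\!\rangle$. Its squared norm is at least $d_1/(rd_2)\ge1/2$. By Hoeffding's inequality, $4M$ parallel trials give at least $M$ successes except with probability $e^{-M/2}$.

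Apply Lemma 4.3 to $M$ successful pairs, and put $\widehat G=(Y+Y^{\mathrm T})/2$. After absorbing $e^{i\alpha/2}$ into $U$, this is a positive multiple of $U(\Sigma_0+E)U^{\mathrm T}$ with $\|E\|_2\le\|Z\|_2/\sqrt\Gamma$. Thus $\mathbf E\|E\|_2\le r/\sqrt M$. By item 2 of Lemma 4.4, the total error is at most
$$e^{-M/2}+\Big(\frac{6nr^{5/2}}{\gamma\sqrt M}\Big)^{1/2}.$$
This is at most $\delta$ for $M$ of the stated order. ∎

### 4.2 Large ancillas near the boundary

For large $r$ we cannot afford to estimate an $r\times r$ matrix. Instead, we use copies of $|\Phi^U\rangle=(U\otimes U)|\Phi_r\rangle$ to remove the maximally entangled pairs coherently. Lemma 2.4 then applies to what remains.

*Proof of item 4 of Theorem 4.1.*

**An ideal circuit.** Attach a flag qubit, initially zero, to each pair $e\subseteq[n]$ of ancillas. Process the pairs in a fixed order. At step $e$, flip its flag controlled on $\Phi_e$, provided that no earlier flagged pair meets $e$. Call this unitary $R_e$.

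The flags always describe a partial matching. A flagged pair is in the state $|\Phi_r\rangle$ and is not touched again. Removing the flagged pairs therefore defines an isometry
$$\mathsf K:(\mathbb C^r)^{\otimes n}\to\bigoplus_f(\mathbb C^r)^{\otimes(n-2f)}\otimes\mathcal M_f,$$
where $\mathcal M_f$ is spanned by the matchings of size $f$. It intertwines the actions of $\mathbb O_r$, because $|\Phi_r\rangle$ is invariant.

Just after step $e$, consider the component of the state in which both elements of $e$ are unmatched. It is annihilated by $\Phi_e$, and no other component can have both elements unmatched later.

At most $2n$ pairs $e'$ share one element with $e$. For these, $\|\Phi_e\Phi_{e'}\|=1/r$, so $\|[\Phi_e,R_{e'}]\|\le4/r$. All other later steps commute with $\Phi_e$. So the final component in which both elements are unmatched and $\Phi_e$ holds has norm at most $8n/r$.

Summing the squares over $e$ gives $\operatorname{tr}(B\,\mathsf K\Psi\mathsf K^\dagger)\le32n^4/r^2$. By Lemma 2.4,
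$$\mathrm D\big(\mathcal T_{\mathbb U}(\mathsf K\Psi\mathsf K^\dagger),\ \mathsf K\,\mathcal T_{\mathbb O}(\Psi)\,\mathsf K^\dagger\big)\le\frac{18n^2}r\le\frac\delta3.\tag{6}$$

Now run the same circuit on $U^{\otimes n}|\Psi\rangle$, with $|\Phi^U\rangle$ in place of $|\Phi_r\rangle$. Move the flagged pairs coherently to the last positions, measure $f$, and discard those pairs. Then twirl the remaining ancillas over $\mathbb U_r$.

The result is exactly $\mathcal T_{\mathbb U}(\mathsf K\Psi\mathsf K^\dagger)$, since this twirl absorbs $U$ and removes coherence between different values of $f$. Finally, apply a channel that inverts the known isometry $\mathsf K$. By (6), the output is within $\delta/3$ of $\mathcal T_{\mathbb O}(\Psi)$.

**Implementation.** Replace each control on $|\Phi^U\rangle$ by a control on the symmetric subspace of the pair and $M=\lceil9n^4/\delta^2\rceil$ fresh copies of $|\Phi^U\rangle$, as in [JLS18]. The symmetric projector fixes $|\Phi^U\rangle^{\otimes(M+1)}$. For $v\perp\Phi^U$, it multiplies the norm of $|v\rangle|\Phi^U\rangle^{\otimes M}$ by $(M+1)^{-1/2}$. So each step has error at most $2/\sqrt M$, and the total is at most $\delta/3$.

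This uses $L=\binom n2M\le5n^6/\delta^2$ copies of $|\Phi^U\rangle$. To make one, feed $|\Phi_{d_1}\rangle$ into two queries. The output has squared overlap $d_1/(rd_2)\ge1-1/r$ with $|\Phi^U\rangle|\Phi_{d_2}\rangle$. Using these outputs for all $L$ copies adds error at most $\sqrt{L/r}\le\delta/3$.

All $n+2L$ queries are parallel, so Theorem 2.1 completes the proof. ∎

## Appendix A: Traceless tensors

This appendix proves Lemmas 2.3 and 2.4. Let $\Pi_k$ project onto the *traceless* tensors in $(\mathbb C^m)^{\otimes k}$, that is, the common kernel of all $\Phi_e$. We begin with a spectral gap estimate of the kind used in [FNW92].

If $e$ and $e'$ share one element, then $\|\Phi_e\Phi_{e'}\|=1/m$. Each $e$ has at most $2k$ such neighbors. So for any projectors $P_e\sqsubseteq\Phi_e$ and any vector $v$,
$$\Big|\sum_{|e\cap e'|=1}\langle v|P_eP_{e'}|v\rangle\Big|\le\frac1m\sum_{|e\cap e'|=1}\|P_ev\|\,\|P_{e'}v\|\le\frac{2k}m\sum_e\langle v|P_e|v\rangle.\tag{7}$$
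For disjoint pairs, $\Phi_e\Phi_{e'}\sqsupseteq0$. Hence $B_k^2\sqsupseteq(1-2k/m)B_k$, and
$$I-\Pi_k\sqsubseteq2B_k\qquad\text{if }m\ge4k.\tag{8}$$

*Proof of Lemma 2.3.* If $q\ge1/64$, measure $\Phi$ on a constant number of disjoint pairs.

Otherwise take $k=\lfloor1/(4\sqrt q)\rfloor$ copies. Then $2\le k\le m/4$ and $1/64\le k^2q\le1/16$. Let $P_e=\Phi_e\otimes\Pi_{k-2}$, where the second factor acts outside $e$. For disjoint pairs, $P_eP_{e'}=0$. By (7), $(\sum_eP_e)^2\sqsubseteq\frac32\sum_eP_e$. So the Kraus operators $P_e/\sqrt2$ are part of a measurement.

Both $P_e$ and $\tau^{\otimes k}$ factor across $e$ and its complement. Thus outcome $e$ leaves that pair exactly in the required state. By (8), these outcomes have total probability at least
$$\frac12\binom k2q\,(1-k^2q)=\Omega(1).$$
A constant number of repetitions raises this to $0.9$. ∎

*Proof of Lemma 2.4.* Let $\Pi=\bigoplus_k\Pi_k\otimes I$ and $\omega_0=\Pi\omega\Pi$. By (8) and the gentle measurement lemma,
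$$\mathrm D(\omega,\omega_0)\le\sqrt{2\operatorname{tr}(B\omega)}.$$

Schur–Weyl duality gives $(\mathbb C^m)^{\otimes k}\cong\bigoplus_{\lambda\vdash k}\mathcal P_\lambda\otimes\mathcal Q_\lambda$. By Weyl's construction for orthogonal groups [FH91, Section 19.5], the traceless subspace is $\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_{[\lambda]}$. Here the subspaces $\mathcal Q_{[\lambda]}\subseteq\mathcal Q_\lambda$ with $|\lambda|\le N\le m/4$ are irreducible and pairwise inequivalent representations of $\mathbb O_m$. By Schur's lemma,
$$\mathcal T_{\mathbb O}\omega_0=\bigoplus_\lambda\omega_\lambda\otimes\frac{I_{\mathcal Q_{[\lambda]}}}{\dim\mathcal Q_{[\lambda]}},\qquad\mathcal T_{\mathbb U}\omega_0=\bigoplus_\lambda\omega_\lambda\otimes\frac{I_{\mathcal Q_\lambda}}{\dim\mathcal Q_\lambda},$$
with the same positive operators $\omega_\lambda$ on $\mathcal P_\lambda\otimes\mathcal H_{|\lambda|}$. Therefore
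$$\mathrm D(\mathcal T_{\mathbb O}\omega_0,\mathcal T_{\mathbb U}\omega_0)=\operatorname{tr}\big((I-\Pi)\mathcal T_{\mathbb U}\omega_0\big)\le2\operatorname{tr}(B\,\mathcal T_{\mathbb U}\omega_0)\le\frac{2N^2}{m^2}.$$
The last step holds because the unitary twirl of $\Phi$ is the symmetric projector divided by $\binom{m+1}2$. The triangle inequality gives the first claim.

For $\omega=\tau^{\otimes N}$, each pair has $\operatorname{tr}(\Phi_e\omega)\le1/m$. If $m\ge4N$, the bound becomes $2N/\sqrt m+2N^2/m^2\le3N/\sqrt m$. If $m<4N$, then $3N/\sqrt m>1$ and the claim is trivial. ∎
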